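# A midpoint proof of the log-determinant regret bound for sparse loss matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear optimization over positive semidefinite matrices. Moridomi, Hatano, Takimoto and Tsuda (2014) bounded the regret of FTRL with the log-determinant regularizer in terms of the sparsity of the loss matrices. The known proofs of such bounds go through either the entropy of Gaussian distributions or the inverse Hessian of the regularizer. We give a short, self-contained proof that uses neither probability nor derivatives. It evaluates the FTRL objective at the midpoint of two consecutive predictions. It also lowers the constant in the bound from $36e^2$ to $1$.

**Keywords:** Online matrix prediction, log-determinant, follow the regularized leader

## 1. Introduction

In online collaborative filtering, a learner repeatedly predicts one entry of a matrix of ratings and competes with the best fixed matrix in some class. Hazan et al. (2012) reduced this task, as well as online max cut and online gambling, to online linear optimization (OLO) over positive semidefinite matrices. Each loss matrix in their reduction has at most four nonzero entries.

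Christiano (2014) analyzed follow the regularized leader (FTRL) with the log-determinant regularizer for certain block loss matrices, by viewing the regularizer as the entropy of a Gaussian. The main theorem of Moridomi et al. (2014) extends his analysis to general sparse loss matrices and gives the optimal order of regret for collaborative filtering. Later extensions keep the Gaussian argument (Moridomi et al., 2017; Liu et al., 2020). The simplest earlier approach we know is that of Awasthi et al. (2015). They work in Christiano's setting, compute the inverse Hessian of the regularizer, and insert it into a general regret theorem for FTRL.

This paper gives (i) a proof of the main theorem of Moridomi et al. (2014) that needs no general regret theorem, Hessian or notion of strong convexity, (ii) a smaller constant under the same hypotheses, and (iii) a correction to the learning rate printed in that theorem. Table 1 lists what each proof uses, apart from an entrywise estimate that all three need in some form.

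**Table 1: Ingredients of the proofs**

| Proof | About FTRL | About the log-determinant |
|---|---|---|
| Gaussian (Moridomi et al., 2014) | FTL-BTL lemma, first-order optimality, two forms of strong convexity | maximum entropy of Gaussians, strong convexity of negative entropy, total variation bound |
| Hessian (Awasthi et al., 2015) | FTL-BTL lemma, first-order optimality, Taylor's theorem, local norms and their duals | gradient, Hessian, inverse Hessian |
| Midpoint (this paper) | one comparison with a midpoint, one telescoping sum | determinant as a product of eigenvalues, one completed square |

## 2. Preliminaries

Let $\mathbb{S}^{N\times N}$ be the set of real symmetric $N\times N$ matrices and $\mathbb{S}_+^{N\times N}$ the subset of positive semidefinite ones. We write $E$ for the identity matrix and $[N]$ for $\{1,\dots,N\}$. The Frobenius inner product of symmetric matrices is $A\bullet B=\sum_{i,j}A_{i,j}B_{i,j}=\mathrm{Tr}(AB)$. Logarithms are natural.

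We use the spectral theorem, the inequality $\log(1+x)\le x$, and the fact that every $C\in\mathbb{S}_+^{N\times N}$ satisfies

$$|C_{i,j}|\le \tfrac12(C_{i,i}+C_{j,j}). \tag{1}$$

Inequality (1) is a restatement of $(e_i\pm e_j)^{\mathsf T}C(e_i\pm e_j)\ge0$, where the $e_i$ are the standard basis vectors.

## 3. Online linear optimization

Fix a convex decision set $\mathcal K\subseteq\mathbb{S}_+^{N\times N}$. In round $t=1,\dots,T$, the learner chooses $X_t\in\mathcal K$, receives $L_t\in\mathbb{S}^{N\times N}$, and pays $L_t\bullet X_t$. If $U\in\mathcal K$ minimizes the total loss, the regret is

$$Reg=\sum_{t=1}^T L_t\bullet(X_t-U).$$

FTRL with the log-determinant regularizer and learning rate $\eta>0$ is defined by

$$X_t=\arg\min_{X\in\mathcal K}F_t(X),\qquad F_t(X)=R_\epsilon(X)+\eta\sum_{s<t}L_s\bullet X,\qquad R_\epsilon(X)=-\log\det(X+\epsilon E).$$

As in Moridomi et al. (2014), the minimizers $U,X_1,\dots,X_{T+1}$ are taken to exist. Normally $\epsilon>0$. We also allow $\epsilon=0$ if $\mathcal K$ contains a nonsingular matrix, with $R_0=+\infty$ on singular matrices. In both cases every $X_t+\epsilon E$ is positive definite.

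**Definition 1 (Sparse loss setting)** *Let $\Theta_t\subseteq[N]$ index the nonzero rows of $L_t$. The sparse loss setting with parameters $g,k,\mu$ requires, for every $t$, that all entries of $L_t$ lie in $[-g,g]$, that $|\Theta_t|\le k$, and that*

$$\sum_{i\in\Theta_t}X_{i,i}\le\mu\quad\text{for }X=X_t\text{ and }X=X_{t+1}.$$

We abbreviate

$$H_0=R_\epsilon(U)-R_\epsilon(X_1),\qquad \Lambda=gk(\mu+k\epsilon).$$

## 4. Regret for sparse loss OLO (existing proofs)

We review the two earlier approaches for comparison. No result of this section is used in our proof.

### 4.1. Gaussian entropy

**Theorem 1 (Moridomi et al., 2014, Theorem 5)** *In the sparse loss setting, FTRL with the regularizer $R_\epsilon$ satisfies*

$$Reg\le \frac{H_0}{\eta}+36e^2\eta\Lambda^2T. \tag{2}$$

The original statement adds the tuned bound $Reg\le 6e\Lambda\sqrt{H_0T}$ at $\eta=\frac{1}{6e\Lambda}\sqrt{H_0/T}$. Substituting this rate into (2) actually gives $12e$ in place of $6e$, and Appendix A shows that the bound with $6e$ can fail at exactly this rate. We prove it below with $1/16$ in place of $1/(6e)$ in the rate.

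The original proof first finds an entry in which $X_t$ and $X_{t+1}$ differ substantially. This separates, in total variation, the Gaussians with covariances $X_t+\epsilon E$ and $X_{t+1}+\epsilon E$. Strong convexity of negative entropy and the maximum entropy property of Gaussians then give strong convexity of $R_\epsilon$ with respect to the loss. Two general lemmas on FTRL finish the argument.

### 4.2. Inverse Hessian

Awasthi et al. (2015) do not state Theorem 1, but their method adapts to its setting. They quote a theorem of Hazan (2009) that bounds the regret through the quadratic form of $(\nabla^2R_\epsilon)^{-1}$ at the loss. That theorem rests on the FTL-BTL lemma, the first-order condition for a constrained minimum, a second-order Taylor expansion, and the Cauchy–Schwarz inequality for the local norm at an intermediate point. They then differentiate the determinant and the matrix inverse, invert the resulting Hessian, and estimate the quadratic form entry by entry. Of these steps, we keep only the entrywise estimate.

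## 5. Regret for sparse loss OLO (the midpoint proof)

We begin with an inequality for two positive definite matrices, written as $C+D$ and $C-D$ around their midpoint $C$.

**Lemma 1 (Midpoint inequality)** *Let $C,D,L\in\mathbb{S}^{N\times N}$, with $C+D$ and $C-D$ positive definite. Then*

$$\log\frac{\det(C)^2}{\det(C+D)\det(C-D)}\ \ge\ 2L\bullet D-\mathrm{Tr}(LCLC).$$

**Proof** The midpoint $C$ is positive definite. Put $Z=C^{-1/2}DC^{-1/2}$ and $W=C^{1/2}LC^{1/2}$. Since $C\pm D=C^{1/2}(E\pm Z)C^{1/2}$, the eigenvalues $\lambda_i$ of $Z$ lie in $(-1,1)$, and the left-hand side equals

$$-\sum_i\log(1-\lambda_i^2)\ \ge\ \sum_i\lambda_i^2\ =\ Z\bullet Z\ \ge\ 2W\bullet Z-W\bullet W.$$

The last step is $(Z-W)\bullet(Z-W)\ge0$. By cyclicity of the trace, $W\bullet Z=L\bullet D$ and $W\bullet W=\mathrm{Tr}(LCLC)$. ■

Applying this lemma once in each round gives the theorem.

**Theorem 2 (Main theorem)** *In the sparse loss setting, FTRL with the regularizer $R_\epsilon$ and any $\eta>0$ satisfies*

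$$Reg\le\frac{H_0}{\eta}+\eta\Lambda^2T=\frac{H_0}{\eta}+\eta g^2\big(k(\mu+k\epsilon)\big)^2T. \tag{3}$$

**Proof** Fix $t$ and put $M=\frac12(X_t+X_{t+1})$, $D=\frac12(X_t-X_{t+1})$ and $C=M+\epsilon E$. By (1) and Definition 1,

$$\mathrm{Tr}(L_tCL_tC)=\sum_{i,j,p,q\in\Theta_t}(L_t)_{i,j}C_{j,p}(L_t)_{p,q}C_{q,i}\le\Big(g\sum_{i,j\in\Theta_t}|C_{i,j}|\Big)^2\le\Big(gk\sum_{i\in\Theta_t}C_{i,i}\Big)^2\le\Lambda^2. \tag{4}$$

Since $M\in\mathcal K$, we have $F_t(M)\ge F_t(X_t)$. Therefore

$$\begin{aligned}
F_t(X_{t+1})-F_t(X_t)&\ge F_t(X_{t+1})+F_t(X_t)-2F_t(M)\\
&=\log\frac{\det(C)^2}{\det(C+D)\det(C-D)}\\
&\ge\eta L_t\bullet(X_t-X_{t+1})-\eta^2\Lambda^2.
\end{aligned}$$

The equality holds because the linear part of $F_t$ cancels. The last line is Lemma 1 with $L=\eta L_t$, together with (4). Adding $\eta L_t\bullet X_{t+1}$ to both sides gives

$$F_{t+1}(X_{t+1})-F_t(X_t)\ge\eta L_t\bullet X_t-\eta^2\Lambda^2.$$

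Sum over $t$ and use $F_{T+1}(X_{T+1})\le F_{T+1}(U)$ to obtain

$$\eta\sum_{t=1}^TL_t\bullet X_t-\eta^2\Lambda^2T\le F_{T+1}(U)-F_1(X_1)=H_0+\eta\sum_{t=1}^TL_t\bullet U.$$

Rearranging and dividing by $\eta$ gives (3). ■

Inequality (3) implies (2) for every learning rate. For the tuned bound, suppose $H_0,\Lambda>0$ and substitute $\eta=\frac{c}{\Lambda}\sqrt{H_0/T}$ with $c>0$. This gives

$$Reg\le\Big(c+\frac1c\Big)\,gk(\mu+k\epsilon)\sqrt{H_0T}. \tag{5}$$

The choice $c=1$ gives the constant $2$. Every $c\in[1/16,16]$ gives the constant $6e$ announced by Moridomi et al. (2014), since $16+1/16<6e$. One may replace $H_0$ by any positive upper bound in both the rate and (5).

**Sources of the ideas.** The left-hand side of Lemma 1 is twice the S-divergence of $C+D$ and $C-D$. Sra (2016) studies this quantity, simplifies it by congruence, and notes that defining a divergence through midpoints needs no differentiability. The same congruence appears in the textbook proof that $\log\det$ is concave (Boyd and Vandenberghe, 2004, Section 3.1.5). Comparing a minimizer with a midpoint is familiar from the projection theorem in Hilbert space. Telescoping the optimal values is the idea of the strong FTRL lemma (McMahan, 2017). Estimate (4) combines the entrywise bound of Awasthi et al. (2015) with the summation of diagonal entries in Christiano (2014) and Moridomi et al. (2014). Our contribution is to join the midpoint comparison to Lemma 1, so that the regret bound follows from function values alone.

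## 6. Online matrix prediction and online linear optimization

Sparsity entered the proof only through (4). Hence the same proof covers the entrywise $\ell_1$ condition of Moridomi et al. (2017), which is convenient for online matrix prediction.

**Corollary 3 (Bounded diagonal and trace)** *Let $\beta,\tau,g_1>0$. Suppose that every $X\in\mathcal K$ has $\mathrm{Tr}(X)\le\tau$ and all diagonal entries at most $\beta$, and that $\sum_{i,j}|(L_t)_{i,j}|\le g_1$ for all $t$. Then FTRL with $\epsilon=\beta$ and $\eta=\frac{1}{2\beta g_1}\sqrt{\tau/(\beta T)}$ satisfies*

$$Reg\le4g_1\sqrt{\beta\tau T}.$$

**Proof** By (1), $|C_{i,j}|\le2\beta$, so the expansion in (4) gives $\mathrm{Tr}(L_tCL_tC)\le(2\beta g_1)^2$. The proof of Theorem 2 thus yields $Reg\le H_0/\eta+\eta(2\beta g_1)^2T$. Since $\det(U+\beta E)\ge\beta^N$,

$$H_0\le\log\det(E+X_1/\beta)\le\mathrm{Tr}(X_1)/\beta\le\tau/\beta.$$

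Substituting $\eta$ completes the proof. ■

For a $(\beta,\tau)$-decomposable class and $G$-Lipschitz losses, the reduction of Hazan et al. (2012) produces a decision set of this kind. Its loss matrices have at most four nonzero entries, each in $[-G,G]$. Taking $g_1=4G$ bounds the regret of the reduced problem by $16G\sqrt{\beta\tau T}$, compared with $192eG\sqrt{\beta\tau T}$ in Corollary 6 of Moridomi et al. (2014).

## 7. Conclusion

We derived the log-determinant regret bound for sparse loss matrices from one midpoint comparison per round and an elementary determinant inequality. The proof keeps the original hypotheses, holds for every learning rate, and removes the factor $36e^2$. We do not claim that the remaining constant is optimal.

## Appendix A. The learning rate in the original statement

At the printed rate $\eta=\frac1{6e\Lambda}\sqrt{H_0/T}$, inequality (5) gives the constant $6e+\frac1{6e}$. We show that the constant $6e$ is false at this rate, so the original statement needs a small change in either the rate or the constant.

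Take $N=1$, $\mathcal K=[0,1]$, $\epsilon=g=k=\mu=1$, and $L_t=1$ for all $t$. Then $\Lambda=2$, $U=0$, $X_1=1$ and $H_0=\log2$. The predictions are $X_t=x(\eta(t-1))$, where $x(s)$ minimizes $sx-\log(1+x)$ over $[0,1]$:

$$x(s)=\begin{cases}1&0\le s\le1/2,\\ 1/s-1&1/2\le s\le1,\\ 0&s\ge1.\end{cases}$$

For $T\ge144e^2/\log2$, the printed rate satisfies $\eta T\ge1$. On $[0,\eta T]$ the function $x$ is then continuous, nonincreasing and nonconstant, so its left Riemann sum strictly exceeds its integral:

$$\eta\,Reg=\eta\sum_{t=0}^{T-1}x(\eta t)>\int_0^{\eta T}x(s)\,ds=\log2=H_0.$$

Hence $Reg>H_0/\eta=6e\Lambda\sqrt{H_0T}$. ■
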